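# Attitude Control on SO(3) with Keep-Out Cones and Per-Axis Torque Limits: Feasibility with a Margin Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational complexity of bringing a rigid body to rest with per-axis torque limits while its sensors avoid static keep-out cones. Distinguishing instances that are feasible with a given margin from infeasible ones is PSPACE-complete when the data and the margin are written in binary. Hardness holds for one fixed spacecraft with unit inertia, three sensors, no disturbance and pairwise disjoint cones. We also construct feasible instances in which every safe motion reveals the answer to a PSPACE-complete question during its first revolution. Hence, unless P = PSPACE, no sampled-data controller that spends polynomial time on that revolution is safe on all feasible instances. The hard instances have exponentially fast spin, and exponentially small cones and margins. For fixed inertia, the problem is solvable in time polynomial in the input length and the inverse margin.

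## I. Introduction

Spacecraft must often rotate while keeping optical sensors away from bright objects. Each object removes a region from the special orthogonal group SO(3), and the remaining set is nonconvex. Since on-board computers are small, a central goal has been a controller that handles many such regions with little computation.

Artificial potentials are one route to this goal [1], [2]. Kulumani, Poole and Lee [3] multiply an error function on SO(3) by a logarithmic barrier. They put forward the resulting feedback as an inexpensive alternative to planning that accepts any number of cones. Constrained stabilization on spheres is developed further in [4]. However, a barrier may demand more torque than the actuators can supply.

Reference governors [5], [6] and backup barrier functions [7] respect torque limits. They certify a subset of the states from which a safe motion exists, and much effort goes into enlarging that subset. This raises the question of whether an efficient method can recover all such states, or at least all that are recoverable with a stated margin.

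Without dynamics, planning with a fixed number of degrees of freedom takes polynomial time [8]. For one body among static obstacles, NP-hardness is known for shortest paths [9], minimum-time motions [10] and curvature-constrained paths [11]. The classical PSPACE-hardness results use many degrees of freedom [12] or moving obstacles [13]. The survey [14] asks how clearance affects complexity, including in the presence of dynamics. Robust reachability at polynomial precision characterizes PSPACE for general dynamical systems [15], but there the dynamics may be designed to perform the computation.

This paper shows that feasibility with a binary-encoded margin is PSPACE-complete under per-axis torque limits. In the lower bound the dynamics are those of a fully actuated sphere with three sensors, and the program is stored in static, disjoint circular cones. A rapidly spinning body passes the same cones exponentially many times before it can stop. We arrange the cones so that each revolution executes one step of a Turing machine.

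Several ingredients are borrowed. Encoding bits by narrow slits is due to Canny and Reif [9], and obstacles that force a saturated input appear in [11]. Storing a tape in expanding and contracting coordinates follows Moore [16]. Our auxiliary functions are planar analogues of Schoenberg's cardinal splines [17]. The upper bound is a grid search in the manner of [10], [15]. The main new step is to prove that no admissible torque can corrupt the computation, however long it runs, although the correct computation has torque to spare.

## II. Problem Formulation

### A. Attitude Dynamics

The attitude $R\in\mathrm{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ satisfy

$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,\qquad \|u\|_\infty\le1. \tag{1}$$

Here $J$ is symmetric positive definite, $u$ is measurable, and $\hat xy=x\times y$. This is the model of [3] with zero disturbance and a limit on each torque component.

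### B. State Inequality Constraints

We are given finitely many sensors, which are unit vectors $r$ in the body frame. We are also given finitely many cones, each with an inertial unit axis $v$ and a half-angle $\theta$. Every sensor must avoid every cone:

$$r^TR^Tv\le\cos\theta. \tag{2}$$

A *safe maneuver* is a solution of (1) that goes from $(R_0,\Omega_0)$ to $(R_d,0)$ in finite time and satisfies (2) throughout. It has *margin* $\mu\in(0,1)$ if, throughout,

$$\|u\|_\infty\le1-\mu,\qquad r^TR^Tv\le\cos\theta-\mu,\qquad\|\Omega\|\le1/\mu.$$

An instance lists $J,r,v,\cos\theta,R_0,\Omega_0,R_d,\mu$, with rational entries in binary. The *feasibility problem* is to answer yes if a maneuver with margin $\mu$ exists, and no if no safe maneuver exists. Either answer is permitted otherwise, so exact tangencies never need to be resolved.

## III. Complexity of Attitude Control on SO(3) with Inequality Constraints

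We begin with a linear model for the tilt of a body with $J=I$ that spins about $e_3$. Identify the plane normal to $e_3$ with $\mathbb C$, and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. If the body turns through a small angle $h$ per unit of scaled time $s$, the scaled tilt obeys

$$\mathcal L\xi:=\xi''+ih\xi'=f,\qquad f\in Q:=\{|\operatorname{Re}f|\le1,\ |\operatorname{Im}f|\le1\}. \tag{3}$$

The error of this model is bounded in Appendix E. A *planar trajectory* is a solution of (3) on $\mathbb R$ with $\xi$ and $\xi'$ bounded. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

Let $\nu_k=i^k(1+i)$. The nominal input $f^*$ equals $\nu_k$ on $(k,k+1)$, so it visits the corners of $Q$ in turn. Let $\xi^*$ be the solution with this input and $\xi^*(s+1)=i\xi^*(s)$. It exists uniquely and is uniformly bounded for small $h$, since at $h=0$ no nonzero free motion has this symmetry. For the deviation $\tilde\xi=\xi-\xi^*$, define the real *readings*

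$$d_k=\langle\nu_k,\tilde\xi(k+\tfrac12)\rangle,\qquad X_k+iY_k=i^{-k}\tilde\xi(k).$$

**Proposition 1 (Balance Identities).** For small $h>0$ there are elementary functions $\lambda\in(-\frac13,-\frac14)$, $B$, $c_1$, $c_2$ of $h$, with limits $\sqrt3-2$, $\sqrt3-1$, $\sqrt3/2$, $3/2$ as $h\to0$, such that the following holds. Put

$$F_a^+=\sum_{m\ge0}\lambda^md_{a+m},\qquad F_a^-=\sum_{m\ge0}\lambda^md_{a-1-m}.$$

For each planar trajectory there are a bounded function $\ell\ge0$, a bounded sequence $\rho_a$, and functions $\kappa_a$ with

$$\kappa_a(s)\ge-0.51,\qquad|\kappa_a(s)|\le C3^{-|s-a|}, \tag{4}$$

such that for all integers $a<b$,

$$\rho_b-\rho_a=\int_a^b\ell\,ds-\sum_{a\le k<b}d_k, \tag{5}$$

$$2c_1X_a=B(F_a^++F_a^-)+\int_{\mathbb R}\kappa_a\ell\,ds, \tag{6}$$

$$2c_2Y_a=B(F_a^+-F_a^-)+2\rho_a+\int_{\mathbb R}\operatorname{sgn}(s-a)\kappa_a\ell\,ds. \tag{7}$$

*Proof.* See Appendix A.

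We call $\ell$ the *loss*. It measures the departure of the input from $f^*$. When $\ell$ and $\rho_a$ are negligible, (7) says that the single number $Y_a$ compares the future readings with the mirror image of the past readings.

### A. Computation by Gates

A *program* consists of $x^0\in\{\pm1\}^n$ and a nonempty list $T\subset\{0,\pm2\}^n$. A *run* is an infinite sequence $x^0,x^1,\ldots$ in $\{\pm1\}^n$ with $x^{j+1}-x^j\in T$. Set $T_j=T$ for $j\ge0$ and $T_j=\{0\}$ for $j<0$.

Fix a sufficiently large odd constant $P$. By adding unused bits, we may assume that $n$ is also sufficiently large. The notation $o(\cdot)$ refers to $n\to\infty$. Define

$$M=40nP,\quad K=2M,\quad h=2\pi/K,\quad\eta=16^{-M},\quad\sigma=8^{-M}\eta,$$

and, for $1\le l\le n$,

$$D_l=(2l-1)P,\qquad W_l=(\lambda-1)\lambda^{M-D_l-1}(1-\lambda^{2D_l}).$$

One revolution takes $K$ units of scaled time, and $D_n<M/20$. The odd integers $jK\pm D_l$, $j\in\mathbb Z$, are called *sites*. Of the two half-integers adjacent to such a site, the *inner* one is nearer to $jK$ and the other is *outer*.

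We impose four kinds of *gates*:

1. *Slits:* $d_k\in\{\pm\eta\}$ if $k+\frac12$ is adjacent to a site, and $d_k=0$ otherwise.
2. *Site gates:* $|X_a|\le\eta/100$ at every site $a$.
3. *Copy gates:* $Y_{jK}=0$.
4. *Step gates:* $Y_{jK+M}\in\{\frac{B\eta}{2c_2}\sum_lW_lt_l:\ t\in T_j\}$.

A gate is passed with *tolerance* $\tau$ if its reading is within $\tau$ of the allowed set. The *pattern* of a sequence $(x^j)_{j\in\mathbb Z}$ has inner reading $\eta x_l^j$ and outer reading $-\eta x_l^j$ at both sites $jK\pm D_l$. Its other readings $d_k$ are zero.

**Proposition 2 (Trajectories Give Runs).** Suppose that a planar trajectory passes all gates with tolerance $M\sigma$. Then its readings $d_k$ are within $M\sigma$ of the pattern of a sequence in $\{\pm1\}^n$ whose $j$-th difference lies in $T_j$ for every $j$.

*Proof.* See Appendix B.

**Proposition 3 (Runs Give Trajectories).** For each program there is a solution $\xi_0$ of (3) on $(-\infty,0]$, with $\xi_0,\xi_0'=O(1)$, that has the following properties.

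(i) It passes the gates at $s\le0$ with tolerance $o(\sigma)$, and its readings $d_k$ are within $o(\sigma)$ of the pattern of the constant sequence $x^0$.

(ii) Its state at $s=0$ is computable in time polynomial in $n$ and the number of digits required.

(iii) If a run exists, then $\xi_0$ extends to a planar trajectory that passes all gates with tolerance $o(\sigma)$, with $\xi,\xi'=O(1)$ and $f\in(1-\frac{\sigma}{2M})Q$.

*Proof.* See Appendix C.

### B. Feasibility and Real-Time Control

We now return to the nonlinear dynamics (1).

**Proposition 4 (Upper Bound).** The feasibility problem is solvable in polynomial space. It is also solvable in time polynomial in the input length and in $1/\mu+\|J\|+\|J^{-1}\|$.

*Proof.* See Appendix D.

The lower bounds use one fixed spacecraft:

$$J=I,\quad R_0=R_d=I,\quad r_1=\tfrac13(2,2,1)^T,\quad r_2=\tfrac13(2,-2,-1)^T,\quad r_3=(0,1,0)^T. \tag{8}$$

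**Proposition 5 (PSPACE-Completeness).** For every language in PSPACE there is a polynomial-time map from words to instances with the spacecraft (8) and pairwise disjoint cones, such that:

(i) if the word is in the language, a safe maneuver with margin $\mu$ exists;

(ii) otherwise, every solution of (1) from $(R_0,\Omega_0)$ violates (2) in finite time.

Consequently, the feasibility problem is PSPACE-complete.

*Proof.* See Appendix E.

If $\Omega_0=0$, any path can be followed slowly, so feasibility is a connectivity question that is solvable in polynomial time [8]. The same is true without a torque limit, since the body can then stop almost at once. The difficulty therefore comes from momentum and saturation together.

By (ii), deciding whether the body can merely remain safe is also PSPACE-hard. Moreover, unless NP = PSPACE, no sound class of safety certificates that have polynomial size and can be checked in polynomial time covers all instances feasible with their margin. This applies to Lyapunov, barrier and sum-of-squares certificates alike.

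A controller might hope to act safely without ever deciding feasibility. The next result excludes this as well.

**Proposition 6 (The First Revolution).** For every language in PSPACE there is a polynomial-time map from words to instances with the spacecraft (8) and pairwise disjoint cones, all of which admit a maneuver with margin $\mu$. The map also produces a rational time $t_*<2\pi/\|\Omega_0\|$, unit vector $v_*$, threshold $b$ and sensor $r$. Every solution of (1) from $(R_0,\Omega_0)$ that satisfies (2) for all $t\ge0$ has

$$v_*^TR(t_*)r\ge b+\mu$$

if the word is in the language, and $v_*^TR(t_*)r\le b-\mu$ otherwise.

*Proof.* See Appendix F.

Consider a deterministic sampled-data controller that chooses rational sampling times and piecewise constant rational torques. Suppose that its total computation through the first revolution, including preprocessing, is polynomial in the input length. That revolution can be simulated in polynomial time by Taylor series, because $\Omega$ is piecewise linear and the total rotation is bounded. If the controller is safe on every instance feasible with its margin, Proposition 6 gives P = PSPACE.

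## IV. Numerical Example

The limiting constants show why the site gates work. Let $h\to0$, and ignore the tolerances and the other sites. By (5), positive readings pay for loss. A trajectory could therefore take the reading $+\eta$ at both slits of a site, and spend the gain of $2\eta$ on defeating a step gate.

With $X_a=0$, however, (6) gives $-\int\kappa_a\ell=2(\sqrt3-1)\eta$. In this limit $\kappa_a\ge-\frac12$, so the loss is at least $4(\sqrt3-1)\eta\approx2.93\eta$. The attempt costs more than it gains.

## V. Conclusions

With per-axis torque limits and a binary-encoded margin, constrained attitude feasibility is PSPACE-complete, even for a spherical body with three sensors and disjoint cones. Unless P = PSPACE, a controller of the kind considered above cannot be both efficient and safe on all feasible instances.

The hard instances are far from flight conditions. By Proposition 4, superpolynomially small margins are necessary for such a result at fixed inertia, unless P = PSPACE. The lower bound does not cover a single sensor or a Euclidean bound on the torque.

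## Appendix

### A. Proof of Proposition 1

The maps $(Sq)(s)=iq(s-1)$ and $(\Pi q)(s)=\overline{q(-s)}$ commute with $\mathcal L$, preserve inputs in $Q$, and fix $f^*$. Define

$$[q,y]=\langle q,y'\rangle-\langle q',y\rangle+h\langle q,iy\rangle.$$

Differentiation gives Green's formula

$$\tfrac{d}{ds}[q,y]=\langle q,\mathcal Ly\rangle-\langle\mathcal Lq,y\rangle. \tag{9}$$

*Test functions.* Let $E(s)=(1-e^{-ihs})/(ih)$, so that $\mathcal LE=0$, $E(0)=0$ and $E'(0)=1$. For real $z\ne0$ and $|s-k|\le\frac12$, put $q_z(s)=(iz)^k(a_z+b_zE(s-k))$, where

$$b_z=\frac{1+i}{ize^{ih/2}-e^{-ih/2}},\qquad a_z=b_z\frac{E(\frac12)-izE(-\frac12)}{iz-1}.$$

These choices make $q_z$ continuous and give $\mathcal Lq_z=\sum_kz^k\nu_k\delta_{k+1/2}$, where $\delta_s$ is a unit impulse at $s$.

With $\varphi=(\pi+h)/4$, the number $a_z$ is a positive multiple of

$$(ze^{i\varphi}+e^{-i\varphi})\big(z^2e^{-2i\varphi}-2z\cos\tfrac h2+e^{2i\varphi}\big).$$

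The imaginary part of this product is

$$-(z-1)\sin\varphi\,\big[z^2+2(1+\cos\tfrac h2-\sin\tfrac h2)z+1\big].$$

Let $\lambda$ be the root of the bracket in $(-1,0)$. Then $q_z(k)\in i^k\mathbb R$ for $z\in\{1,\lambda,1/\lambda\}$. Set

$$p=-q_1,\qquad B=-a_1/a_\lambda,\qquad g=Bq_\lambda,\qquad c_1+ic_2=p'(0)-g'(0).$$

Thus $g(0)=p(0)$. Since $p$ is the unique $S$-invariant solution of its equation, $\Pi p=p$.

At $h=0$ we obtain $\lambda=\sqrt3-2$, $B=\sqrt3-1$, and the following functions.

| | $0\le s\le\frac12$ | $\frac12\le s\le1$ |
|---|---|---|
| $p$ | $\frac12+is$ | $1-s+\frac i2$ |
| $g$ | $\frac12(1-\sqrt3s-is)$ | $\frac\lambda2\big(s-1+i(1+\sqrt3(1-s))\big)$ |

Both components of $p$ are positive on $(0,1)$, and the componentwise ratios of $g$ to $p$ lie in $[-\frac12,1]$. The endpoint zeros of the components of $p$ are simple. They persist for $h>0$ and are shared by $g$. Both functions depend smoothly on $h$ on each half interval. Hence, for small $h$, positivity persists and the ratios lie in $[-0.51,1.01]$. On $(m,m+1)$ the ratios are multiplied by $\lambda^m$, and possibly interchanged.

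*Identities.* Put $w=f-f^*$. Each component of $p$ has the sign of the corresponding component of $f^*$, which is saturated. Therefore

$$\ell:=-\langle p,w\rangle=|\operatorname{Re}p||\operatorname{Re}w|+|\operatorname{Im}p||\operatorname{Im}w|\ge0.$$

With $\rho_a=-[p,\tilde\xi](a)$, integrating (9) gives (5).

For $s>0$ we have $-\langle g,w\rangle=\kappa_0\ell$, where $\kappa_0$ is a convex combination of the two ratios. It therefore satisfies (4). Integrating (9) over $(0,\infty)$ with $q=g$ gives

$$c_1X_0+c_2Y_0-\rho_0=BF_0^++\int_0^\infty\kappa_0\ell\,ds.$$

The map $\Pi$ fixes $X_0$, negates $Y_0$ and $\rho_0$, reflects $\ell$, and exchanges $d_k$ with $d_{-1-k}$. Applying the last identity to $\Pi\tilde\xi$ defines $\kappa_0$ for $s<0$ and gives

$$c_1X_0-c_2Y_0+\rho_0=BF_0^-+\int_{-\infty}^0\kappa_0\ell\,ds.$$

The sum and difference are (6) and (7) for $a=0$. Applying $S^{-a}$ gives the general case. ∎

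### B. Proof of Proposition 2

Put $\tau=M\sigma$ and

$$Z_a=c_2Y_a-\tfrac B2(F_a^+-F_a^-)=\rho_a+\tfrac12\int\operatorname{sgn}(s-a)\kappa_a\ell\,ds. \tag{10}$$

*A weighted inequality.* Let $(b_j)$ enumerate either the copy gates or the step gates. Let $\ell_j$ be the integral of $\ell$, and $G_j$ the sum of the readings $d_k$, over the window $[b_j,b_{j+1}]$. By (4) and (10),

$$|\rho_{b_j}|\le|Z_{b_j}|+C\sum_m2^{-|m-j|}\ell_m.$$

Take $\omega_j=\omega^{|j-j_0|}$, with $\frac34\le\omega<1$ and $j_0$ arbitrary. Summation by parts in (5) gives

$$\sum\omega_j(\ell_j-G_j)=\sum(\omega_{j-1}-\omega_j)\rho_{b_j}\le(\omega^{-1}-1)\sum\omega_j\big(|Z_{b_j}|+C\ell_j\big).$$

Here $C$ does not depend on $\omega$. Fixing $\omega$ close enough to one, we obtain

$$0.95\sum\omega_j\ell_j\le\sum\omega_jG_j+C\sup_j|Z_{b_j}|. \tag{11}$$

*Step 1: the two readings at each site have opposite signs.* Use windows bounded by step gates. These gates are at distance at least $0.95M$ from all sites. Both their allowed values and their sums $F^\pm$ are thus $O(\eta2^{-M})$, and so is $Z_{b_j}$.

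Let $N_j^+$ and $N_j^-$ count the sites in window $j$ with two positive and two negative readings, respectively. Then

$$G_j\le2\eta(N_j^+-N_j^-)+K\tau.$$

At a site $a$ with two positive readings,

$$F_a^++F_a^-\ge2\eta-C\eta3^{-2P}-C\tau\ge1.99\eta.$$

For small $h$ we have $B\ge0.72$ and $2c_1\le1.8$. The site gate and (6) then give $-\int\kappa_a\ell\ge1.4\eta$.

Multiply this inequality by the weight of the window of $a$, and sum over these sites. A time $s$ in window $j$ is at distance less than $P$ from at most one site, and that site lies in the same window. By (4), it contributes at most $0.51\omega_j$ to the coefficient of $\ell(s)$. The weight of any other site $a$ is at most $(4/3)^{1+|s-a|}\omega_j$, so the other sites contribute at most $C2^{-P}\omega_j\le0.05\omega_j$. Hence

$$2\eta\sum\omega_jN_j^+\le0.8\sum\omega_j\ell_j.$$

Substitution in (11) yields

$$0.15\sum\omega_j\ell_j+2\eta\sum\omega_jN_j^-\le C\eta2^{-M}.$$

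Since $j_0$ is arbitrary, the last two inequalities show that $\ell_j=O(\eta2^{-M})$ and that the integers $N_j^\pm$ vanish.

*Step 2: the copies agree.* Let $x_l^{j,\pm}$ be the sign of the inner reading at $jK\pm D_l$. Between a step gate and an adjacent copy gate, the readings now sum to $O(K\tau)$. Thus (5) and (10) carry the bound $Z=O(\eta2^{-M})$ from the step gates to the copy gates.

Sites of other revolutions contribute $O(\eta3^{-1.95M})$ to $F^\pm_{jK}$. This is $o(\sigma)$ because $3^{1.95}>8$. Therefore

$$F_{jK}^+-F_{jK}^-=\eta(1-\lambda)\sum_l\lambda^{D_l-1}(x_l^{j,+}-x_l^{j,-})+O(\tau). \tag{12}$$

The left side is $O(\eta2^{-M})$, since $|Y_{jK}|\le\tau$. If the sum had a nonzero term, the first such term would dominate, and the sum would have magnitude at least $4^{-M/20}$. Hence $x^{j,+}=x^{j,-}=:x^j$, and consequently $Z_{jK}=O(\tau)$.

*Step 3: the steps are legal.* Apply (11) again, now with windows bounded by copy gates. Since $G_j\le K\tau$, it gives $\ell_j=O(K\tau)$. By (5) and (10), $Z=O(K\tau)$ at the step gates as well. Summing the four readings of each bit on each side gives

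$$F_{jK+M}^+-F_{jK+M}^-=\eta\sum_lW_l(x_l^{j+1}-x_l^j)+O(\tau). \tag{13}$$

The step gate therefore supplies $t\in T_j$ with

$$\Big|\sum_lW_l(x_l^{j+1}-x_l^j-t_l)\Big|\le CM^28^{-M}.$$

The coefficients of $W_l$ lie in $\{0,\pm2,\pm4\}$. If one were nonzero, the last nonzero term would dominate, and the left side would be at least $4^{-M}$. Thus $x^{j+1}-x^j=t$. ∎

### C. Proof of Proposition 3

*An impulsive solution.* Define $\alpha_{-2},\ldots,\alpha_2$ by

$$\sum\alpha_kz^k=(z+z^{-1})(z+z^{-1}+2\sin h),$$

and let $\Phi(s)=\sum_{k<s}\alpha_ki^{k+1}E(s-k)$. The displayed Laurent polynomial vanishes at $i$ and $ie^{ih}$, so $\Phi$ is supported in $[-2,2]$.

The impulse of $\mathcal L\Phi$ at $k$ is orthogonal to $i^k$. By (9), the readings of $\Phi$, viewed as a deviation, satisfy $\sum d_kz^k=0$ for $z=1,\lambda,1/\lambda$. Only $d_{-2},\ldots,d_1$ can be nonzero, so

$$\sum d_kz^k=d_{-2}z^{-2}(1-z)(1-\lambda z)(1-z/\lambda), \tag{14}$$

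where $d_{-2}\to\frac12$ as $h\to0$.

The pattern at one site $a$ has generating function $\pm\eta z^{a-1}(1-z)$. Divide it by (14) and expand on $|z|=1$. The resulting coefficients are $\beta_k=O(\eta3^{-|k-a|})$, and $\sum\beta_kS^k\Phi$ has exactly the required readings.

The identities (5)–(7) hold for this deviation with $\ell=0$, because its impulses are orthogonal to all the test functions. It decays at $-\infty$, so (5) gives $\rho_b=0$ for every $b\ne a$.

Given a run, extend it by $x^j=x^0$ for $j<0$, and sum these deviations over all sites. The result is $\psi=\sum\beta_kS^k\Phi$, with $\beta_k=O(\eta)$. It passes the slits exactly. At a site, the two adjacent readings cancel in (6), so $|X_a|\le C\eta3^{-2P}\le\eta/100$. At copy and step gates, $\rho=0$, and (12) and (13) hold with error $o(\sigma)$. By (7), these gates are passed with tolerance $o(\sigma)$.

*A common past.* For $k\le3$, replace $\beta_k$ by the coefficient obtained from the constant sequence $x^0$. The change is $O(\eta3^{-1.95M})=o(\sigma)$. On $s\le2$, the function $\psi$ now depends only on $x^0$.

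*Removing the impulses.* Write $\mathcal L\psi=\sum\gamma_ki^{k+1}\delta_k$, with real $\gamma_k=O(\eta)$. The input $f^*$ jumps by $2i^{k+1}$ at $k$. Moving that jump to $k-\gamma_k/2$ supplies the same total impulse and keeps the input in $Q$.

The responses to this pulse and to the impulse differ by $O(\eta^2)$ during the pulse. Afterward, their difference is a free motion with $C^2$ norm $O(\eta^2)$ on $[k+\frac14,k+\frac12]$. Cut the difference off smoothly on that interval. Doing this at every $k$ gives a function within $O(\eta^2)$ of $\xi^*+\psi$, with input in $(1+C\eta^2)Q$.

Finally, multiply by $1-\sigma/M$. Since $\eta^2=2^{-M}\sigma$, the input lies in $(1-\frac\sigma{2M})Q$, and the tolerance is still $o(\sigma)$.

Define $\xi_0$ by applying the same construction to the constant sequence and restricting to $s\le0$. This gives (i), and it gives (iii) because the modifications are local. The state at zero is given by elementary functions and geometrically convergent series, which proves (ii). ∎

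### D. Proof of Proposition 4

Let $\Lambda$ be an integer upper bound for $10+1/\mu+\|J\|+\|J^{-1}\|$, within a constant factor. Let $\Delta=\Lambda^{-2c}$ for a large integer constant $c$. Call a quantity *small* if it is $O(\Lambda^C\sqrt\Delta)$ with $C$ independent of $c$. Small quantities can be made less than $\mu/10$.

Answer no if $\|\Omega_0\|>1/\mu$. Otherwise take a $\Delta^2$-net of rational states with $\|\Omega\|\le2/\mu$, using integer quaternions for the attitudes, and add the two end states. Keep the states that satisfy (2) with margin $\mu/2$. Draw an edge from $(R,\Omega)$ to $(R',\Omega')$ if

$$\|R'-R-\Delta R\hat\Omega\|_F\le\Delta^{3/2},\qquad\|J(\Omega'-\Omega)/\Delta+\Omega\times J\Omega\|_\infty\le1-\mu/2.$$

Sampling a maneuver with margin $\mu$ gives a path between the end states.

Conversely, given such a path, interpolate the attitudes geodesically and the velocities linearly. The resulting $(\tilde R,\tilde\Omega)$ satisfies $\dot{\tilde R}=\tilde R(\tilde\Omega+e)^\wedge$ with $e$ small. It also satisfies the torque and pointing bounds with margin $\mu/2$, up to small errors. Solve

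$$\dot U=U(y-\tilde Re)^\wedge,\qquad\dot y=-2y-(\log U)^\vee,\qquad U(0)=I,\quad y(0)=0.$$

For $e=0$, the linearization at $(I,0)$ is a fixed Hurwitz system. A quadratic Lyapunov function therefore shows that $\log U$ and $y$ stay small, regardless of the duration.

Now $R=U\tilde R$ and $\Omega=\tilde\Omega+\tilde R^Ty$ satisfy $\dot R=R\hat\Omega$ exactly, and the change in torque is small. The small terminal error is removed in unit time by a cubic in exponential coordinates. This gives a safe maneuver.

The graph has $\Lambda^{O(1)}$ vertices, and its vertices and edges can be recognized in polynomial time. Graph search gives the time bound. A path can be guessed one vertex at a time in polynomial space, and Savitch's theorem NPSPACE = PSPACE [18] gives the space bound. ∎

### E. Proof of Proposition 5

*The program.* We use the standard simulation of a bounded tape by a Petri net [19]. Take a one-tape, polynomial-space machine that decides the language and moves its head at every step. Modify it to move back and forth forever upon acceptance and to stop upon rejection.

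In a configuration, each cell holds a letter, which is a tape symbol or a pair of a state and a symbol. Use one bit for each cell and letter, equal to $+1$ when that letter is present. A move changes the letters of two adjacent cells. Represent it by the vector with $-2$ at the two old letters and $+2$ at the two new ones. Adding this vector to a configuration stays in $\{\pm1\}^n$ exactly when the move applies. The program has polynomial size, and it has a run exactly when the word is accepted.

*The cones.* Let $\varepsilon=\sigma^{30}$. For now we use the torque limit $\varepsilon$ and a spin close to $e_3$.

Choose a constant $H\ge1+\sup|\xi^*|$ with the following property: a solution of (3) with $|d_k|,\ldots,|d_{k+3}|\le1$ has $|\xi|+|\xi'|\le H$ on $[k,k+5]$. Such an $H$ exists because these four readings determine a free motion at $h=0$, and hence do so uniformly for small $h$.

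For a sensor $r$, let $\vartheta_r$ be its latitude, and let $\check r\in\mathbb C$ be its normalized projection onto the plane normal to $e_3$. The sensors (8) have distinct latitudes, and their projections are $(1+i)/\sqrt2$, $(1-i)/\sqrt2$ and $i$.

Each gate, at time $s$, restricts $\langle\check r,\xi(s)\rangle$ to a set $A\subset[-H,H]$ for one sensor $r$. Indeed, the slits alternate between $r_1$ and $r_2$. The other gates involve $X$ at odd integers or $Y$ at even integers, so they use $r_3$.

For each gate with $0<s\le K$, remove the open $\sigma$-neighborhood of $A$ from $[-H-2,H+2]$. For every remaining interval $[y-\varrho,y+\varrho]$, place a cone with

$$\text{longitude }hs+\arg\check r,\qquad\text{latitude }\vartheta_r+\varepsilon h^2y,\qquad\text{half-angle }\varepsilon h^2\varrho.$$

Distinct components of $A$ are at least $\eta4^{-M}/C$ apart, by the domination argument of Appendix B, so $\varrho\ge\sigma$. There are $O(K+|T|)$ cones, separated by gaps of at least $2\varepsilon h^2\sigma$. Since $4$ divides $K$, the same cones represent the gates of all later revolutions.

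Associate with a planar solution the attitude curve

$$R(t)=\exp(t\hat e_3)\exp(\hat\chi(t)),\qquad\chi(t)=-i\varepsilon h^2\xi(t/h). \tag{15}$$

The initial state is that of (15) at $t=0$ with $\xi=\xi_0$. Round it and the cones to rational data, changing the state, axes and half-angles by $O(\varepsilon^2)$. All data have $O(M)$ digits and are computable in polynomial time.

*A run gives a maneuver.* Use the trajectory of Proposition 3 in (15). Match the rounded initial state by adding to $\chi$ an $\mathbb R^3$-valued correction on $[0,1]$ with $C^2$ norm $O(\varepsilon^2)$. Differentiation gives, uniformly in time,

$$\Omega=e_3+i\chi+\dot\chi+O(\varepsilon^2),\qquad\dot\Omega=-i\varepsilon f+O(\varepsilon^2).$$

The sensor $r$ has longitude $t+\arg\check r+O(\varepsilon)$ and latitude $\vartheta_r+\varepsilon h^2\langle\check r,\xi(t/h)\rangle+O(\varepsilon^2)$. It stays far from the cones built for the other sensors. It comes within $\varepsilon$ of one of its own cones only at times within $O(\varepsilon)$ of the corresponding gate. During that interval its latitude changes by $O(\varepsilon^2)$. Its angular clearance is therefore always at least $\varepsilon h^2\sigma/2$.

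To stop, follow the same curve as $R(\phi(t))$, with $\phi(0)=0$, $\dot\phi(0)=1$ and $|\ddot\phi|=\varepsilon/2$. Decelerate to rest, and then return to rest at $\phi=0$. Throughout, $|\dot\phi|\le1$, and the torque is

$$\dot\phi^2\dot\Omega(\phi)+\ddot\phi\,\Omega(\phi).$$

Its first two components have magnitude at most $\varepsilon(1-\frac\sigma{2M})+O(\varepsilon^2)$. The third has magnitude at most $\varepsilon/2+O(\varepsilon^2)$.

*A safe motion gives a run.* Let $N=\sigma^{-5}$. Suppose that a motion with $\|u\|_\infty\le\varepsilon$ satisfies (2) until $t_f=2\pi(N+1)$. On this interval,

$$\Omega=e_3+O(\varepsilon t_f),\qquad R=\exp(t\hat e_3)+O(\varepsilon t_f^2).$$

Write $R^Te_3=(\zeta,\zeta_3)\in\mathbb C\times\mathbb R$, and use $\perp$ for the complex part of other vectors. The exact equations are

$$\dot\zeta=-i\Omega_3\zeta+i\zeta_3\Omega_\perp,\qquad\dot\Omega_\perp=u_\perp.$$

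Extend $\xi_0$ by (3) with $f(s)=iu_\perp(hs)/\varepsilon\in Q$. Replacing $\Omega_3$ and $\zeta_3$ by one changes the first equation by $O(\varepsilon^2t_f^3)$. Hence

$$\zeta(t)=\varepsilon h^2\xi(t/h)+O(\varepsilon^2t_f^4). \tag{16}$$

The error is $o(\varepsilon h^2\sigma)$.

For a gate at time $s\in(0,NK]$, its sensor crosses the meridian of its cones within time $O(\varepsilon t_f^2)$ of $hs$. The latitude at that crossing is $\vartheta_r+\varepsilon h^2\langle\check r,\xi(s)\rangle+O(\varepsilon^2t_f^4)$. Safety thus forces $\langle\check r,\xi(s)\rangle$ to lie within $2\sigma$ of $A$ or outside $[-H-1,H+1]$. The second case is excluded by the choice of $H$ and induction over the gates, starting with the slits passed by $\xi_0$. So all gates up to $NK$ are passed with tolerance $3\sigma$, and $|\xi|+|\xi'|\le H$.

The $N$ states $(\xi,\xi')(jK)$, $1\le j\le N$, lie in a fixed ball in $\mathbb R^4$. Two of them, with indices $j_1<j_2$, are therefore within $\sigma$ of each other. Keep $\xi$ up to $j_2K$, and then repeat the arc $[j_1K,j_2K]$ forever. At the start of each repetition, add a cubic of size $O(\sigma)$ on a unit interval to match position and velocity. Divide the whole function by $1+C\sigma$.

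The result is a planar trajectory that passes all gates with tolerance $O(\sigma)\le M\sigma$. Proposition 2 gives a sequence with legal differences. By Proposition 3(i), its zeroth term is $x^0$, so a run exists.

*Normalization.* Rotate the inertial frame so that $R_0=I$, and speed up time by the rational factor $\varepsilon^{-1/2}$. The torque limit becomes one. The maneuver constructed above ends at $(I,0)$ and has margin $\mu=\varepsilon^3$. For the pointing constraint, this follows from $\cos\theta-\cos(\theta+x)\ge x^2/3$ with $x=\varepsilon h^2\sigma/2$.

This proves (i) and (ii), and Proposition 4 gives completeness. ∎

### F. Proof of Proposition 6

Let the first move of the machine nondeterministically enter one of two states, recording a guess of the answer. The machine then decides the word. It moves forever if the guess was right, and it stops otherwise. A run always exists, so the instance of Appendix E has a maneuver with margin $\mu$. Moreover, there is a known index $l$ such that, in every run, $x_l^1=+1$ exactly when the word is in the language.

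Given a motion that is safe for all time, Appendix E produces a run while changing the readings before time $K$ by only $O(\sigma)$. Hence the inner reading at the site $K-D_l$ equals $\eta x_l^1+O(\sigma)$. This slit lies at $s_*=K-D_l+\frac12$, within the first revolution.

Let $r$ be the sensor of that slit. By (16), before normalization, $e_3^TR(hs_*)r$ differs from a computable nominal value by at least $\varepsilon h^2\eta/C$. The sign of the difference is $x_l^1$, up to a known factor $\pm1$. Take $v_*$ to be the corresponding multiple of $e_3$ in the normalized frame, and let $b$ be the nominal value with that sign. Take $t_*=\sqrt\varepsilon\,hs_*$. Rounding $b$ and $t_*$ to within $\varepsilon^3$ leaves a gap larger than $\mu$. ∎

## References

[1] C. R. McInnes, "Large angle slew maneuvers with autonomous sun vector avoidance," *J. Guidance, Control, and Dynamics*, vol. 17, no. 4, 1994.

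[2] U. Lee and M. Mesbahi, "Spacecraft reorientation in presence of attitude constraints via logarithmic barrier potentials," *Proc. American Control Conference*, 2011.

[3] S. Kulumani, C. Poole and T. Lee, "Geometric adaptive control of attitude dynamics on SO(3) with state inequality constraints," arXiv:1602.04286, 2016.

[4] M. Sawant and A. Tayebi, "Dynamic constrained stabilization on the n-sphere," arXiv:2603.27382, 2026.

[5] M. M. Nicotra, D. Liao-McPherson, L. Burlion and I. V. Kolmanovsky, "Spacecraft attitude control with nonconvex constraints: an explicit reference governor approach," arXiv:1905.00387, 2019.

[6] S. Nakano, M. Suzuki, M. Ohashi, N. Chikami and S. Otabe, "Periodic event-triggered explicit reference governor for constrained attitude control on SO(3)," arXiv:2604.04041, 2026.

[7] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick and A. D. Ames, "SafeSpace: aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536, 2026.

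[8] J. T. Schwartz and M. Sharir, "On the piano movers problem II," *Advances in Applied Mathematics*, vol. 4, no. 3, 1983.

[9] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," *Proc. FOCS*, 1987.

[10] B. Donald, P. Xavier, J. Canny and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, no. 5, 1993.

[11] D. Kirkpatrick, I. Kostitsyna and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," *Proc. CCCG*, 2011.

[12] J. Reif, "Complexity of the mover's problem and generalizations," *Proc. FOCS*, 1979.

[13] J. Reif and M. Sharir, "Motion planning in the presence of moving obstacles," *J. ACM*, vol. 41, no. 4, 1994.

[14] K. Solovey, "Complexity of planning," arXiv:2003.03632, 2020.

[15] M. Blanc and O. Bournez, "Measuring robustness of dynamical systems. Relating time and space to length and precision," arXiv:2301.12723, 2023.

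[16] C. Moore, "Unpredictability and undecidability in dynamical systems," *Physical Review Letters*, vol. 64, 1990.

[17] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[18] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Computer and System Sciences*, vol. 4, 1970.

[19] N. D. Jones, L. H. Landweber and Y. E. Lien, "Complexity of some problems in Petri nets," *Theoretical Computer Science*, vol. 4, 1977.
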